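# Window Sensitivity of the Double Exponential Kernel Entropy Estimator: A Sharp Lower Bound for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the entropy of a kernel density estimator on $\mathbb R^d$, using the double exponential kernel for $d=1$ and its Green's function analog for $d\ge2$. For every density and all windows with $h\to0$ and $nh^d\to\infty$, data-driven or not, halving the window changes the estimate by at least $(c_d-o(1))n^{-2/(d+2)}$ almost surely. The best constant $c_d$ comes from the Faber–Krahn inequality. So, for windows prescribed only up to a constant factor, the limiting exponent in the expansion of Eggermont and LaRiccia cannot be improved at any density with finite entropy. A single window behaves differently. At the window that makes the estimator unbiased, which depends on the density, the central limit theorem and the law of the iterated logarithm hold with the efficient variance as soon as that variance is finite. No smoothness or moment condition is needed. An example shows that our almost sure remainder bound at this window is best possible.

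**Index Terms**—Entropy estimation, Faber–Krahn inequality, kernel density estimators, law of the iterated logarithm, lower bounds.

## I. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations from a density $g$ on $\mathbb R^d$, and let

$$g^{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h),\tag{1.1}$$

where $K$ is the density with Fourier transform $(1+|\xi|^2)^{-d}$. For $d=1$ this is $\frac12e^{-|x|}$. The negative entropy $H(g)=\int g\log g$ is estimated by $H(g^{nh})$, and the remainder $\varepsilon_{nh}$ is defined by

$$H(g^{nh})=\frac1n\sum_{i=1}^n\log g(X_i)+\varepsilon_{nh}.\tag{1.2}$$

Eggermont and LaRiccia [9] bound

$$\delta_{nh}=\sup_{h/2\le\lambda\le h}|\varepsilon_{n\lambda}|.\tag{1.3}$$

They assume that $\int|\nabla g|^2/g$ and $\int|\Delta g|^2/g$ are finite, and that $g$ has a moment of order exceeding $\kappa d$, with $\kappa>2$. Their almost sure rate, proved for $d=1$ and outlined for $d\ge2$, is $n^{-2\kappa/((d+2)\kappa+2)}$ up to logarithms. For $d=1$ this is $o(n^{-1/2})$, which gives

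$$\sqrt n\,\{H(g^{nh})-H(g)\}\to_d N(0,\operatorname{Var}[\log g]),\tag{1.4}$$

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}|H(g^{nh})-H(g)|=_{\rm as}\{2\operatorname{Var}[\log g]\}^{1/2}.\tag{1.5}$$

The variance in (1.4) is the efficient one, see Levit [15]. For $d\ge2$ the rate is too slow to give (1.4).

We ask how far these results can be improved, in the rate and in the assumptions.

As $\kappa\to\infty$, the exponent tends to $2/(d+2)$. Our main theorem shows that no density does better, however smooth it is and however light its tails are. Whenever $H(g)$ is finite,

$$\liminf_{n\to\infty}\ n^{2/(d+2)}\inf_{h>0}\delta_{nh}\ \ge\ c_d/2\quad\text{almost surely},\tag{1.6}$$

with an explicit $c_d>0$. In particular, the failure for $d\ge2$ belongs to the estimator, and it occurs at every such density.

If one window is used in place of the interval in (1.3), the assumptions can be removed altogether. In every dimension, there is a deterministic window sequence for which (1.4) and (1.5) hold, provided only that $\operatorname{Var}[\log g]<\infty$. This condition is also necessary. The sequence depends on $g$, so it is not a statistical procedure. It shows that no density with finite $\operatorname{Var}[\log g]$ is a counterexample to (1.4) or (1.5) for all deterministic windows. For the almost sure $o(n^{-1/2})$ remainder, such a counterexample does exist, and we construct one.

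The closest earlier lower bound is that of Han, Jiao, Weissman, and Wu [12, Theorem 3]. For nonnegative compactly supported kernels, they show that the worst-case risk of the estimator over a Lipschitz ball of order $s\le2$ is at least of order $n^{-s/(s+d)}$. There the bad density may change with $n$ and $h$. Our bound holds at each fixed density, along almost every sample sequence, and for all windows at once. Its model is the $L^1$ bound of Devroye and Penrod [7] for density estimation.

Bias expansions with terms in $h^2$ and $(nh^d)^{-1}$ are known under smoothness and tail conditions, see Joe [14] and Hall and Morton [11]. That two such terms may cancel has been noted for smooth densities, see Sricharan, Raich, and Hero [17]. Berrett, Samworth, and Yuan [2] obtain efficient nearest neighbor estimators in all dimensions, for bounded densities with smoothness above $d/2$ and a moment of order above $d$. Delattre and Fournier [4] prove a central limit theorem about the mean for the Kozachenko–Leonenko estimator, for bounded continuous densities under integrability conditions.

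There are two main tools. The first is a quantitative form of the monotonicity in $h$ found in [9]: the slope of $H(g^{nh})$ dominates a quadratic form in $\sqrt{g^{nh}}$, in which smoothing and sampling noise add up and cannot cancel. The second is a convexity argument showing that a small bias forces a small variance of $\varepsilon_{nh}$.

## II. ASSUMPTIONS AND THEOREMS

Write $m=nh^d$, $g_h=K_h*g$, and $R=\int K^2$. Call a sequence of windows *admissible* if $h\to0$ and $m\to\infty$. Let $|\Omega|\in(0,\infty]$ be the volume of $\Omega=\{g>0\}$. The Fisher information is

$$I(g)=4\int|\nabla\sqrt g|^2=4\sup_w\Big\{-2\int\sqrt g\,\operatorname{div}w-\int|w|^2\Big\}\in(0,\infty],\tag{2.1}$$

where the supremum is over smooth vector fields with compact support. It is infinite unless $\sqrt g\in H^1(\mathbb R^d)$. Put

$$C(g)=\frac{d+2}4\Big\{(3I(g))^d\,(2^d-1)^2R^2|\Omega|^2\Big\}^{1/(d+2)}.$$

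Let $\Lambda_d$ be the first Dirichlet eigenvalue of $-\Delta$ on the ball of unit volume. The Faber–Krahn inequality [13] states that $I(g)|\Omega|^{2/d}\ge4\Lambda_d$. Hence

$$C(g)\ge c_d:=\frac{d+2}4\Big\{(12\Lambda_d)^d(2^d-1)^2R^2\Big\}^{1/(d+2)}.\tag{2.2}$$

For example, $c_1=\frac34(3\pi^2/4)^{1/3}\approx1.46$. Finally, let

$$\omega_{nh}=H(g^{n,h/2})-H(g^{nh}).$$

*Main Theorem 1:* Let $g$ be any density on $\mathbb R^d$.

a) With probability one, every admissible sequence $h=h_n$ satisfies
$$\liminf_{n\to\infty}n^{2/(d+2)}\omega_{nh}\ge C(g)\ge c_d.$$

b) If $H(g)$ is finite, then almost surely
$$\liminf_{n\to\infty}n^{2/(d+2)}\inf_{h>0}\delta_{nh}\ge C(g)/2.$$

c) Suppose that
$$g\in C^2\text{ has compact support},\qquad\int_\Omega\frac{|\Delta g|^2}g<\infty,\qquad|\partial\Omega|=0.\tag{2.3}$$
Then $n^{2/(d+2)}\omega_{nh}\to C(g)$ in mean for a suitable $h\asymp n^{-1/(d+2)}$. The infimum of $C(g)$ over these densities is $c_d$.

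The exceptional null set in a) does not depend on the windows, so data-driven windows are included. If $|\Omega|=\infty$, as for a normal density, the limits in a) and b) are infinite.

When $H(g)$ is finite, let $b_n(h)=\mathbb E[\varepsilon_{nh}]$ be the bias.

*Theorem 2:* Let $H(g)$ be finite. For each $n$ there is exactly one $h_n^*$ with $b_n(h_n^*)=0$, and this sequence is admissible.

a) If $\operatorname{Var}[\log g]<\infty$, then for $h=h_n^*$
$$\mathbb E[\varepsilon_{nh}^2]=o(n^{-1}),\qquad\varepsilon_{nh}=_{\rm as}o\big((n^{-1}\log\log n)^{1/2}\big).\tag{2.4}$$
In particular, (1.4) and (1.5) hold.

b) If $\operatorname{Var}[\log g]=\infty$, there is no deterministic window sequence for which $\sqrt n\{H(g^{nh})-H(g)\}$ is bounded in probability.

For $d\ge2$ there is essentially no other good window.

*Corollary:* Let $d\ge2$ and $\operatorname{Var}[\log g]<\infty$. If the windows $h_n$, possibly data-driven, satisfy $\varepsilon_{n,h_n}=o_P(n^{-1/2})$, then
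$$h_n/h_n^*=1+o_P\big(n^{-(d-2)/(2d+4)}\big).$$

The almost sure bound in (2.4) cannot be improved.

*Theorem 3:* Let $\gamma_n>0$ and $\gamma_n\to0$. There is a density $g$ on $[0,1]^d$, with values in $[\frac23,\frac32]$, such that for every deterministic window sequence
$$\limsup_{n\to\infty}\frac{|\varepsilon_{n,h_n}|}{\gamma_n(n^{-1}\log\log n)^{1/2}}=_{\rm as}\infty.$$

The choice $\gamma_n=(\log\log n)^{-1/2}$ rules out an almost sure $o(n^{-1/2})$ remainder.

The Main Theorem rests on three lemmas. The first concerns the slope $\sigma_n(h)=-h\,\partial_hH(g^{nh})$.

*Lemma 1:* The slope is positive. Let $g$ be any density, and let $0<\alpha<I(g)$ and $0<\beta<|\Omega|$. There is an $\eta>0$ such that almost surely, for all large $n$,
$$\sigma_n(h)\ge2d\alpha h^2+\frac{dR\beta}{2nh^d}\qquad\text{whenever }h\le\eta\text{ and }nh^d\ge1/\eta.\tag{2.5}$$

*Lemma 2:* Let $H(g)$ be finite and $\eta>0$. There is a $c>0$ such that, for all large $n$, $b_n(h)\le-c$ whenever $h\ge\eta$, and $b_n(h)\ge c$ whenever $nh^d\le1/\eta$. Almost surely, the same is true of $\varepsilon_{nh}$.

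*Lemma 3:* Under (2.3), for $h\asymp n^{-1/(d+2)}$,
$$b_n(h)=-dI(g)h^2+\frac{R|\Omega|}{2nh^d}+o(n^{-2/(d+2)}).$$

*Proof of Main Theorem 1:* We have $\omega_{nh}=\int_{h/2}^h\sigma_n(\lambda)\,d\lambda/\lambda$. If $[h/2,h]$ lies in the range of (2.5), then
$$\omega_{nh}\ge\frac{3d\alpha h^2}4+\frac{(2^d-1)R\beta}{2nh^d}\ge\frac{d+2}4\Big\{\frac{(3\alpha)^d(2^d-1)^2R^2\beta^2}{n^2}\Big\}^{1/(d+2)}\tag{2.6}$$
by the inequality of arithmetic and geometric means. Letting $\alpha\uparrow I(g)$ and $\beta\uparrow|\Omega|$ along a sequence gives a).

For b), note that $\delta_{nh}\ge\omega_{nh}/2$. For the windows not covered by (2.6), Lemma 2 bounds $\delta_{nh}$ below by a positive constant.

For c), take the $h$ that gives equality in the second step of (2.6) when $\alpha=I(g)$ and $\beta=|\Omega|$. Put $T_n=n^{2/(d+2)}\omega_{nh}\ge0$. Lemma 3 gives $\mathbb E[T_n]\to C(g)$. Part a) and bounded convergence give $\mathbb E[(C(g)-T_n)_+]\to0$. Hence $T_n\to C(g)$ in mean.

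To approach $c_d$, extend the first eigenfunction of the ball by zero, mollify it, and normalize it in $L^2$. This gives a smooth $\psi\ge0$ that is positive exactly on a ball. Since $\psi$ is nonnegative with bounded Hessian, $|\nabla\psi|^2\le C\psi$, so $g=\psi^2$ satisfies (2.3). As the mollifier shrinks, $I(g)|\Omega|^{2/d}\to4\Lambda_d$. Q.E.D.

*Proof of the Corollary:* Fix $\alpha$ and $\beta$. By Lemma 2 and Theorem 2, with probability tending to one, both $h_n$ and $h_n^*$ lie in the interval where (2.5) holds. There $\sigma_n\ge cn^{-2/(d+2)}$, so
$$cn^{-2/(d+2)}|\log(h_n/h_n^*)|\le|\varepsilon_{n,h_n}-\varepsilon_{n,h_n^*}|=o_P(n^{-1/2}).$$
Q.E.D.

We add a comment on the scope of Theorem 2. It covers the uniform density on any set of finite positive measure. For such a density $H(g_h)$ may equal $-\infty$, so a proof cannot rely on comparing $H(g^{nh})$ with $H(g_h)$. The Kozachenko–Leonenko estimator can diverge on densities of this kind, see Devroye and Györfi [6].

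## III. THE EFFECT OF ONE OBSERVATION

From here on, $C$ and $c$ denote positive constants that do not depend on $n$, $h$, or the sample.

The kernel is a multiple of $|x|^\nu\mathcal K_\nu(|x|)$, where $\mathcal K_\nu$ is the Macdonald function and $\nu=d/2$. Its radial logarithmic derivative is $-\mathcal K_{\nu-1}/\mathcal K_\nu$, which lies in $[-1,0]$ because $|\nu-1|\le\nu$. Thus
$$|\nabla\log K|\le1,\qquad K\le K(0),\qquad K(x)\le Ce^{-|x|/2}.\tag{3.1}$$

Put $\Phi(u)=u\log u$ and
$$k_i(y)=K(y-X_i/h),\qquad U=\sum_{i=1}^nk_i,\qquad S=S_{nh}=\int\Phi(U).$$
Then $|\nabla\log U|\le1$, $U(y)=m\,g^{nh}(hy)$, and
$$H(g^{nh})=S/n-\log m.\tag{3.2}$$

For a statistic $F$, let $\partial_iF$ be $F$ minus the same statistic with $X_i$ deleted. Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_i$. The first lemma is standard.

*Lemma 4:* Let $F$ be a function of $X_1,\dots,X_n$, and let $D_i=F-F_i$, where $F_i$ does not depend on $X_i$. If these variables are in $L^q$, $q\ge2$, then
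$$\operatorname{Var}[F]\le\sum_i\mathbb E[D_i^2],\qquad\|F-\mathbb EF\|_q\le C_q\Big\|\sum_iD_i^2\Big\|_{q/2}^{1/2}.$$

*Proof:* The martingale differences of $F$ are
$$\mathbb E_iF-\mathbb E_{i-1}F=\mathbb E_iD_i-\mathbb E_{i-1}D_i.\tag{3.3}$$
This gives the first bound, which is that of Efron and Stein [8]. The square of (3.3) is at most $2\mathbb E_iD_i^2+2\mathbb E_{i-1}D_i^2$. The second bound then follows from Burkholder's inequality and the inequality $\|\sum\mathbb E_ia_i\|_p\le p\|\sum a_i\|_p$ for $a_i\ge0$ and $p\ge1$, see [3]. Q.E.D.

The first bound in the next lemma has a discrete counterpart in Antos and Kontoyiannis [1].

*Lemma 5:* For all samples, all $h>0$, and $n\ge2$,
$$|\partial_iS|\le C\log n,\qquad|h\,\partial_h(\partial_iS)|\le C\log n.\tag{3.4}$$
Moreover, $\partial_i\partial_jS\ge0$ for $i\ne j$, and for each $j$
$$\sum_{i\ne j}\partial_i\partial_jS\le C_0:=2+2\sqrt{K(0)}\int\sqrt K.\tag{3.5}$$

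*Proof:* Convexity of $\Phi$ gives $H(K)\le\partial_iS\le1+\log(nK(0))$.

For the derivative, place the origin at $X_i$. Then $\partial_iS=\int\{\Phi(V+K)-\Phi(V)\}$, where $V(y)=\sum_{j\ne i}K(y-y_j)$ and $y_j=(X_j-X_i)/h$. By (3.1),
$$|h\,\partial_hV|\le\sum_{j\ne i}|y_j|K(y-y_j)\le(|y|+C\log n)V+\sqrt V.$$
In the last step we wrote $|y_j|\le|y|+|y-y_j|$. For the terms with $|y-y_j|>C\log n$ we used $K(y-y_j)\le\{VK(y-y_j)\}^{1/2}$ and the exponential decay of $K$. Now multiply by
$$\Phi'(V+K)-\Phi'(V)=\log(1+K/V)\le\min\{K/V,\sqrt{K/V}\}$$
and integrate. This completes (3.4).

For (3.5), put $V=U-k_j$. Then
$$\partial_i\partial_jS=\int\Big\{\int_{V-k_i}^V\log(1+k_j/u)\,du\Big\}dy\ge0.$$
Fix $y$. An index with $k_i\le V/2$ contributes at most $2k_ik_j/V$ to the braces, and these contributions sum to at most $2k_j$. At most one index has $k_i>V/2$. It contributes at most $\int_0^{K(0)}(k_j/u)^{1/2}du=2\{K(0)k_j\}^{1/2}$. Integrating over $y$ gives (3.5). Q.E.D.

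Lemmas 4 and 5 imply that, for every density and every $h$,
$$\|H(g^{nh})-\mathbb EH(g^{nh})\|_4\le Cn^{-1/2}\log n.\tag{3.6}$$

We shall also use two classical facts. First, $\mathbb E\|g^{nh}-g\|_1\to0$ if and only if the windows are admissible, whatever the density, see Devroye [5]. Second, at a Lebesgue point $x$ of $g$, for fixed $z,z'$, as $h\to0$,
$$\begin{gathered}g_h(x+hz)\to g(x),\\ m\operatorname{Cov}[g^{nh}(x+hz),g^{nh}(x+hz')]\to g(x)\int K(y+z)K(y+z')\,dy.\end{gathered}\tag{3.7}$$
If also $m\to\infty$, Lindeberg's theorem gives the corresponding joint normal limit.

## IV. THE SLOPE IN THE SMOOTHING PARAMETER

This section proves Lemma 1. Let $\Gamma$ be the Green's function of $1-\Delta$. It is a radial probability density with Fourier transform $(1+|\xi|^2)^{-1}$ and variance $2$ in each coordinate. Taking Fourier transforms shows that
$$h\,\partial_hK_h=2d\,(\Gamma_h*K_h-K_h),\tag{4.1}$$
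which is the infinitesimal form of [9, (3.1)]. Pairing (4.1) with $K_h$ and using $\|K_h\|_2^2=Rh^{-d}$ gives
$$\int\Gamma(z)\,\|K(\cdot+z)-K\|_2^2\,dz=2\int K\,(K-\Gamma*K)=R/2.\tag{4.2}$$

Write $\varphi=g^{nh}$. It decays exponentially and $|\log\varphi|$ grows at most linearly, so we may differentiate under the integral sign. By (4.1) and the symmetry of $\Gamma$,
$$\sigma_n(h)=d\iint\Gamma(z)\{\varphi(x+hz)-\varphi(x)\}\log\frac{\varphi(x+hz)}{\varphi(x)}\,dx\,dz>0.$$
Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, for every $L>0$ we get
$$\sigma_n(h)\ge J_{nh}:=4d\iint_{|x|\le L,\ |z|\le L}\Gamma(z)\Big\{\sqrt{\varphi(x+hz)}-\sqrt{\varphi(x)}\Big\}^2dx\,dz.\tag{4.3}$$
We bound the mean of $J_{nh}$ from below, and then show that $J_{nh}$ is close to its mean.

*Lemma 6:* Let $0<\alpha<I(g)$ and $0<\beta<|\Omega|$. There are $L$ and $\eta\in(0,1)$ such that
$$\mathbb E[J_{nh}]\ge2d\alpha h^2+\frac{dR\beta}{2m}\qquad\text{whenever }h\le\eta\text{ and }m\ge1/\eta.$$

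*Proof:* All limits are taken along an arbitrary sequence of pairs $(n,h)$ with $h\to0$ and $m\to\infty$. Split the mean of the square in (4.3) into a squared mean and a variance, and write $\mathbb E[J_{nh}]=J'+J''$ accordingly.

For $J'$, let $u=\mathbb E\sqrt\varphi$. Then $\|u-\sqrt g\|_2^2\le\mathbb E\|\varphi-g\|_1\to0$. Let $w$ be a smooth vector field supported in $\{|x|<L\}$. Apply $a^2\ge2ab-b^2$ with $a=\{u(x+hz)-u(x)\}/h$ and $b=z\cdot w(x)$, and move the difference quotient onto $w$. This gives
$$\liminf h^{-2}J'\ge4d\Big(\int_{|z|\le L}z_1^2\,\Gamma(z)\,dz\Big)\Big\{-2\int\sqrt g\,\operatorname{div}w-\int|w|^2\Big\}.$$
By (2.1), the right side exceeds $2d\alpha$ for a suitable $w$ and all large $L$.

For $J''$, let $x\in\Omega$ be a Lebesgue point. By (3.7) and the delta method, the variable $\sqrt m\{\sqrt{\varphi(x+hz)}-\sqrt{\varphi(x)}\}$, centered by suitable constants, converges in law to a normal variable with variance $\frac14\|K(\cdot+z)-K\|_2^2$. This limit does not depend on $g(x)$.

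Variance is lower semicontinuous under convergence in law, as one sees by applying Fatou's lemma to the squared difference of two independent copies. Fatou's lemma in $(x,z)$ now gives
$$\liminf mJ''\ge d\,\big|\Omega\cap\{|x|\le L\}\big|\int_{|z|\le L}\Gamma(z)\|K(\cdot+z)-K\|_2^2\,dz.$$
By (4.2), this exceeds $dR\beta/2$ for large $L$. The choice of $L$ does not depend on the sequence, so the lemma follows. Q.E.D.

*Lemma 7:* For fixed $L$, the statistic $F=nJ_{nh}$ satisfies $\sum_i(\partial_iF)^2\le C(F+h^{-d})$.

*Proof:* Rescaling gives $F=\int a^2\,d\mu$, where
$$a=\sqrt{U(y+z)}-\sqrt{U(y)},\qquad d\mu=4d\,\Gamma(z)\mathbf 1\{|y|\le L/h,\ |z|\le L\}\,dy\,dz.$$
Deleting $X_i$ lowers $\sqrt U$ by at most $k_i/\sqrt U$. By (3.1), it therefore changes $a$ by at most $Ck_i(y)/\sqrt{U(y)}$. With $k_i$ and $U$ evaluated at $y$,
$$|\partial_iF|\le C\int k_i\Big(\frac{|a|}{\sqrt U}+\frac{k_i}U\Big)d\mu.$$
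Since $\int k_i\,d\mu\le4d$, the Cauchy–Schwarz inequality gives
$$\sum_i(\partial_iF)^2\le C\int\Big(a^2+\frac{\sum_ik_i^3}{U^2}\Big)d\mu.$$
Finally, $\sum_ik_i^3\le K(0)U^2$, and $\mu$ has mass at most $Ch^{-d}$. Q.E.D.

*Proof of Lemma 1:* Apply Lemma 6 with slightly larger values of $\alpha$ and $\beta$. In the resulting range of $h$,
$$\mathbb EF\ge c(nh^2+h^{-d})\ge cn^{1/3}.$$
By Lemmas 4 and 7, the number $t=\|F-\mathbb EF\|_{36}$ satisfies $t^2\le C(\mathbb EF+t)$. Hence $t\le C(\mathbb EF)^{1/2}$, and for fixed $\theta>0$
$$\operatorname{Prob}\big[J_{nh}<(1-\theta)\mathbb EJ_{nh}\big]\le C(\mathbb EF)^{-18}\le Cn^{-6}.$$
Take a grid of mesh $n^{-4}$ in the range of $h$. By the Borel–Cantelli lemma, almost surely $J_{nh}\ge(1-\theta)\mathbb EJ_{nh}$ at all grid points for all large $n$.

It remains to pass between grid points. By (3.1), $|h\,\partial_hK_h(x)|\le(d+|x|/h)K_h(x)$. With the Cauchy–Schwarz inequality this gives
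$$\sqrt\varphi\le Ch^{-d/2},\qquad|\partial_h\sqrt\varphi|+|\nabla\sqrt\varphi|\le Ch^{-1-d/2}.$$
So $|\partial_hJ_{nh}|\le Ch^{-1-d}\le Cn^2$. The interpolation error is $O(n^{-2})$, while the right side of (2.5) is at least $cn^{-2/3}$. Choosing $\theta$ small finishes the proof. Q.E.D.

## V. EXPECTED VALUES

Let $Z$ have density $K$ and be independent of the sample. Put
$$Y=X_1+hZ,\qquad A=g^{nh}(Y).$$
By symmetry, $\mathbb E[f(A,Y)]=\mathbb E\int g^{nh}(x)f(g^{nh}(x),x)\,dx$ for measurable $f\ge0$. In particular,
$$\mathbb E[H(g^{nh})]=\mathbb E[\log A],\qquad\text{while}\quad A\ge K(Z)/m.\tag{5.1}$$
For admissible windows, (3.7) shows that both $A$ and $g^{nh}(X_1)$ converge to $g(X_1)$ in probability.

Assume that $H(g)$ is finite. We have $\mathbb E[A\mid X_1,Z]\le g_h(Y)+K(0)/m$, and $t\log(t+a)$ is convex in $t$ for $a>0$. Two applications of Jensen's inequality give
$$\mathbb E[\log(A+a)]\le\int g_h\log(g_h+a)+\frac{K(0)}{ma}\le\mathbb E[\log(g(X_1)+a)]+\frac{K(0)}{ma}.\tag{5.2}$$
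The first step is a variant of the bound used in [9, Lemma 7].

*Proof of Lemma 2:* Both $b_n(h)$ and $\varepsilon_{nh}$ decrease in $h$. By (3.6) and the strong law of large numbers, $\varepsilon_{nh}-b_n(h)\to0$ almost surely along any deterministic window sequence. So it suffices to show that $\limsup b_n<0$ when $h$ is fixed, and that $\liminf b_n>0$ when $m$ is fixed.

For fixed $h$, let $n\to\infty$ and then $a\downarrow0$ in the first inequality of (5.2). This gives $\limsup\mathbb E[\log A]\le H(g_h)$. Since $K>0$ and $g$ is not constant, strict convexity gives $H(g_h)<H(g)$, where the left side may be $-\infty$.

For fixed $m$, suppose that $\limsup b_n\le0$ along a subsequence. Put $\rho=g_h(Y)/A$. Then $\mathbb E\rho=1$ and $\mathbb E|\rho-1|=\mathbb E\|g^{nh}-g_h\|_1$. Along a further subsequence, $\rho$ converges in law to some $\rho_\infty$ with $\mathbb E\rho_\infty\le1$.

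Since $h\to0$, we have $g_h(Y)\to g(X_1)$ almost surely. Hence $\log(A/g(X_1))$ converges in law to $-\log\rho_\infty$, a variable with values in $(-\infty,\infty]$. The variables $\log(A/g(X_1))$ have mean $b_n$. By (5.1) they are bounded below by one integrable variable, so Fatou's lemma gives $\mathbb E[-\log\rho_\infty]\le0$.

Now $-\log t\ge1-t$, with equality only at $t=1$. Thus $\rho_\infty=1$, and $\mathbb E|\rho-1|=2\mathbb E(1-\rho)_+\to0$. So $\mathbb E\|g^{nh}-g\|_1\to0$ along a subsequence on which $m$ is fixed. Using admissible windows for the remaining $n$, we contradict Devroye's theorem. Q.E.D.

*Proof of Lemma 3:* Let $D$ denote the Kullback–Leibler divergence. We have
$$b_n(h)=H(g_h)-H(g)+\mathbb E[D(g^{nh},g_h)].$$

Put $f_0=g$ and $f_j=\Gamma_h*f_{j-1}$, so that $f_d=g_h$ and $f_{j-1}-f_j=-h^2\Delta f_j$. Integration by parts gives
$$H(f_{j-1})-H(f_j)=D(f_{j-1},f_j)+h^2I(f_j).$$
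By the convexity of $u^2/v$, as in [9, Lemma 8],
$$0\le D(f_{j-1},f_j)\le h^4\int\frac{|\Delta f_j|^2}{f_j}\le h^4\int_\Omega\frac{|\Delta g|^2}g,\qquad I(f_j)\le I(g)<\infty.$$
Also $\liminf I(f_j)\ge I(g)$, by (2.1). Hence $H(g)-H(g_h)=dI(g)h^2+o(h^2)$.

Next, $m\,\mathbb E[D(g^{nh},g_h)]=\int e_n$, where
$$e_n=mg_h\,\mathbb E[\Psi(g^{nh}/g_h)],\qquad\Psi(t)=t\log t-t+1.$$
By Jensen's inequality,
$$0\le e_n\le mg_h\log\frac{\mathbb E[(g^{nh})^2]}{g_h^2}\le mg_h\log\Big(1+\frac{K(0)}{mg_h}\Big)\le\min\big\{K(0),\sqrt{K(0)mg_h}\big\}.$$
At distance $t>0$ from $\Omega$ we have $mg_h\le Cne^{-t/(2h)}$. So the $e_n$ have an integrable majorant, and they tend to zero outside $\overline\Omega$.

At a point of $\Omega$, the variables $m(g^{nh}-g_h)^2/g_h$ converge in law to $R\chi_1^2$, and their means converge to $R$. They are therefore uniformly integrable. Since $\Psi(t)\le(t-1)^2$, and $\Psi(t)\sim\frac12(t-1)^2$ as $t\to1$, it follows that $e_n\to R/2$ there. Dominated convergence gives $\int e_n\to R|\Omega|/2$. Q.E.D.

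The next lemma is the key to Theorem 2. A condition on the bias takes the place of all smoothness and tail conditions.

*Lemma 8:* Let $\operatorname{Var}[\log g]<\infty$. If the windows are admissible and $b_n(h)\log m\to0$, then $\log A\to\log g(X_1)$ in $L^2$.

*Proof:* Convergence in probability is known, so it suffices to prove
$$\limsup\mathbb E[\log^2A]\le\mathbb E[\log^2g(X_1)].\tag{5.3}$$
We use the identity
$$\frac{\log^2t}2+\frac{\pi^2}6=\int_1^\infty\log\Big(1+\frac ta\Big)\frac{da}a+\int_0^1\log\Big(1+\frac at\Big)\frac{da}a,\tag{5.4}$$
whose two sides agree at $t=1$ and have the same derivative. By (5.2), the mean of the first integral at $t=A$ exceeds its mean at $t=g(X_1)$ by at most $K(0)/m$.

For the second integral, put
$$q_n(a)=\mathbb E[\log(1+a/A)],\qquad q(a)=\mathbb E[\log(1+a/g(X_1))].$$
Both functions are increasing, and $\int_0^1q(a)\,da/a<\infty$ by (5.4). Subtracting $\mathbb E[\log A]=H(g)+b_n$ from (5.2) gives
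$$q_n(a)\le q(a)+\frac{K(0)}{ma}+|b_n|.\tag{5.5}$$

We split $(0,1)$ into three intervals. First,
$$\int_{m^{-1/2}}^1q_n(a)\frac{da}a\le\int_0^1q(a)\frac{da}a+K(0)m^{-1/2}+|b_n|\log m.$$
Second, the integral over $[m^{-2},m^{-1/2}]$ is at most $\frac32q_n(m^{-1/2})\log m$. This tends to zero by (5.5), because
$$\tfrac14\,q(m^{-1/2})\log m\le\int_0^{m^{-1/4}}q(a)\frac{da}a\to0.$$
Third, (5.1) and $\log(1+t)\le\sqrt t$ give $q_n(a)\le\sqrt{am}\int\sqrt K$. So the integral over $(0,m^{-2})$ is $O(m^{-1/2})$. Adding up proves (5.3). Q.E.D.

## VI. THE UNBIASED WINDOW

We now prove Theorem 2. By (5.1) and convexity,
$$H(K)-\log(nh^d)\le\mathbb E[H(g^{nh})]\le H(K)-d\log h.$$
The estimate is continuous and strictly decreasing in $h$. Hence $b_n$ decreases continuously and strictly from $+\infty$ to $-\infty$, and it has a unique zero $h_n^*$. By Lemma 2, every window sequence with $b_n\to0$ is admissible.

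Put $W_i=\partial_iS-1-\log m$. Let $\tau$ be uniform on $(0,1)$ and independent of everything else. Since $\partial_1S=\int k_1\,\mathbb E_\tau[1+\log(U-\tau k_1)]$, we have
$$W_1=\mathbb E[\log A'\mid X_1,\dots,X_n],\qquad A'=A-\tau K(Z)/m.\tag{6.1}$$
By (5.1) and (3.1),
$$|\log A'-\log A|\le|\log(1-\tau)|,\qquad|\log A-\log g^{nh}(X_1)|\le|Z|.$$
For admissible windows both left sides tend to zero in probability, and hence in $L^2$. This has two consequences. First,
$$W_1\to\log g(X_1)\quad\text{in probability}.\tag{6.2}$$
Second, under the assumptions of Lemma 8,
$$W_1\to\log g(X_1)\quad\text{in }L^2.\tag{6.3}$$

*Proof of Theorem 2a), mean square:* Let $h=h_n^*$. By (3.2), Lemma 4 applies to $F=n\varepsilon_{nh}$ with $D_i=W_i-\log g(X_i)$. Since the bias is zero, (6.3) gives
$$n\,\mathbb E[\varepsilon_{nh}^2]\le\mathbb E[D_1^2]\to0.$$
Q.E.D.

Monotonicity in $h$, which removes the blocking in [9], is too crude for the almost sure bound, as Main Theorem 1 shows. We use a chaining argument for the centered estimator instead.

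*Proof of Theorem 2a), almost sure bound:* Fix $T>0$. Let $f$ be $\log g$ truncated to $[-T,T]$, and put
$$v=\mathbb E[(f-\log g)^2(X_1)]+1/T.$$
Let $M_{nh}$ be $S_{nh}-\sum_{i\le n}f(X_i)$, centered at its mean. For $h=h_n^*$, the difference $n\varepsilon_{nh}-M_{nh}$ is a centered sum of independent, identically distributed variables with variance at most $v$. The classical law of the iterated logarithm applies to it, and $v\to0$ as $T\to\infty$. So it suffices to prove
$$\limsup_{n\to\infty}\frac{|M_{n,h_n^*}|}{(n\log\log n)^{1/2}}\le10\sqrt v\quad\text{almost surely}.\tag{6.4}$$

*Step 1: A tail bound.* Let $h=h_n^*$ and $D_i=W_i-f(X_i)$. For large $n$ we have $1\le m\le n$, so $|D_i|\le C\log n$. Also $\mathbb E[D_i^2]\le v$ for large $n$, by (6.3). By (3.3), the martingale differences of $M_{nh}$ are $O(\log n)$, and their conditional variances are at most
$$Q_i=\mathbb E_{i-1}[D_i^2]=\frac1{n-i+1}\,\mathbb E_{i-1}\Big[\sum_{j\ge i}D_j^2\Big].$$

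Changing one $X_l$ with $l<i$ changes the vector $(D_j)_{j\ge i}$ by at most $2C_0$ in $\ell^1$ norm, by (3.5). It therefore changes $Q_i$ by at most $C\log n/(n-i+1)$. By Lemma 4, the standard deviation of $Q_i$ is at most $C\sqrt n\log n/(n-i+1)$. Hence that of $\sum Q_i$ is at most $C\sqrt n\log^2n$, and
$$\operatorname{Prob}\Big[\sum_iQ_i>2nv\Big]\le Cn^{-1}\log^4n.$$

Freedman's inequality [10] concerns a martingale with differences bounded by $B$. It states that the probability that the martingale exceeds $t$, while its conditional variances sum to at most $w$, is at most $\exp\{-t^2/(2w+2Bt)\}$. Taking $w=2nv$ gives, for large $n$,
$$\operatorname{Prob}\big[|M_{n,h_n^*}|>10(vn\log\log n)^{1/2}\big]\le C(\log n)^{-24}.\tag{6.5}$$

*Step 2: Increments.* Let $N\le k\le k'\le2N$ and $\ell=\log N$. We claim that, for all $h,h'$,
$$\|M_{k'h'}-M_{kh}\|_8\le C\ell\big\{\sqrt{k'-k}+\sqrt N\,|\log(h'/h)|\big\}.\tag{6.6}$$
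For $k=k'$ this follows from Lemma 4 and the second bound in (3.4).

For $h=h'$, deleting an observation with $k<i\le k'$ changes the uncentered increment by at most $C\ell$. Deleting one with $i\le k$ changes it by
$$\partial_iS_{k'h}-\partial_iS_{kh}=\sum_{j=k+1}^{k'}\partial_i\partial_jS_{jh}.$$
These numbers lie in $[0,C\ell]$, and by (3.5) their sum over $i$ is at most $C_0(k'-k)$. The sum of all squared changes is thus at most $C\ell^2(k'-k)$. Lemma 4 now gives (6.6).

*Step 3: Chaining.* Interpolate $M_{kh}$ linearly in $k$, and regard it as a continuous function of $(k/N,\log h)\in[1,2]\times[-2\ell,0]$. For large $N$ this rectangle contains the points $(n/N,\log h_n^*)$ with $N\le n\le2N$. Cover it by $O(\ell)$ unit squares.

By (6.6), increments over a distance $r$ within a square have $L^8$ norm at most $C\ell\sqrt{Nr}$. Since $\frac15<\frac12-\frac28$, Kolmogorov's continuity theorem [16, Theorem I.2.1] shows that the Hölder seminorm of order $\frac15$ on each square has $L^8$ norm at most $C\ell\sqrt N$. Outside an event of probability $O(\ell^{-7})$, all these seminorms are at most $\ell^2\sqrt N$.

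Divide the squares into $O(\ell^{21})$ cells of side at most $\ell^{-10}$. Outside the same event, the oscillation on each cell is $O(\sqrt N)$. From each cell that contains points $(n/N,\log h_n^*)$, select one. The probability that the event in (6.5) occurs at some selected point is $O(\ell^{-3})$. Both probabilities are summable along $N=2^j$, and the Borel–Cantelli lemma gives (6.4). Q.E.D.

*Proof of Theorem 2b):* Suppose that $\sqrt n\{H(g^{nh})-H(g)\}$ is bounded in probability. By (3.6), $b_n=O(n^{-1/2}\log n)$. So the windows are admissible, and (6.2) holds.

Let $\pi_n(x)=\mathbb E[W_1\mid X_1=x]-\mathbb E[W_1]$. The first-order part of the Hoeffding decomposition of $S$ is $\sum_i\pi_n(X_i)$. The components of $S$ that involve both $X_i$ and $X_j$ coincide with those of $\partial_i\partial_jS$. By orthogonality and (3.5),
$$\operatorname{Var}\Big[S-\sum_i\pi_n(X_i)\Big]\le\sum_{i<j}\mathbb E[(\partial_i\partial_jS)^2]\le nC_0^2.$$
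Hence $n^{-1/2}\sum_i\pi_n(X_i)+\sqrt n\,b_n$ is bounded in probability.

Suppose that $\operatorname{Var}[\pi_n(X_1)]\to\infty$ along a subsequence. Since $|\pi_n|\le C\log n$, the standardized sum would be asymptotically normal by Lindeberg's theorem. This contradicts the boundedness just shown. So $\operatorname{Var}[\pi_n(X_1)]$ is bounded.

Lemma 4 and (3.5) also give $\operatorname{Var}[W_1\mid X_1]\le C_0^2$. Thus $\operatorname{Var}[W_1]$ is bounded. By (6.2) and the lower semicontinuity of variance, $\operatorname{Var}[\log g]<\infty$. Q.E.D.

## VII. AN EXAMPLE

The density in Theorem 3 depends on binary digits so remote that the estimator barely responds to them over a long range of sample sizes. Over that range, these digits contribute a random walk to the log-likelihood.

*Proof of Theorem 3:* Let $r_p(x)=\pm1$ according to the $p$th binary digit of the first coordinate of $x$. Put $a_k=4^{-k}$ and
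$$g(x)=\prod_{k\ge1}\{1+a_kr_{p_k}(x)\},\qquad x\in[0,1]^d,$$
where $p_1<p_2<\cdots$ are chosen below. This is a density with values in $[\frac23,\frac32]$. Under $g$ the digits and the other coordinates are independent, and $r_{p_k}$ has mean $a_k$. The $k$th factor contributes $\theta_kr_{p_k}$ plus a constant to $\log g$, where $\theta_k=\operatorname{artanh}a_k$.

Write $t_n=(n\log\log n)^{1/2}$. Choose $N_k\ge k+2$ such that $k\gamma_n\le\theta_k/4$ and $H(K)+\log n\ge2$ for all $n\ge N_k$. Let $\zeta_i$ be independent signs with mean $a_k$. We claim that there is an $N_k'$ such that, for all real sequences $(u_n)$,
$$\operatorname{Prob}\Big[\Big|\theta_k\sum_{i\le n}\zeta_i-u_n\Big|\le\frac{\theta_kt_n}4+1\ \text{ for all }N_k\le n\le N_k'\Big]\le2^{-k}.\tag{7.1}$$
Indeed, let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. The square of the probability in (7.1) is at most the probability that $|\sum_{i\le n}(\zeta_i-\zeta_i')|\le t_n/2+2/\theta_k$ throughout the range. This does not involve $(u_n)$. Since $\operatorname{Var}[\zeta_i-\zeta_i']\ge1$, it tends to zero as $N_k'\to\infty$, by the law of the iterated logarithm. This proves the claim. Now choose $p_k>p_{k-1}$ with $2^{p_k}\ge(N_k')^3$.

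Fix a deterministic window sequence and an index $k$. If $h_n<n^{-2}$ for some $n\in[N_k,N_k']$, then $S\ge nH(K)$ and (3.2) give $H(g^{n,h_n})\ge H(K)+\log n\ge2$. In that case $\varepsilon_{n,h_n}\ge1$.

Otherwise, set the $p_k$th digit of every observation to zero. The modified sample is independent of the signs $\zeta_i=r_{p_k}(X_i)$. The gradient of $S$ with respect to $X_i$ is $h^{-1}\int k_i\nabla\log U$, which has length at most $1/h$. So for $N_k\le n\le N_k'$ the modification changes $S$ by at most $n^32^{-p_k}\le1$. It follows that
$$\Big|n\varepsilon_{n,h_n}+\theta_k\sum_{i\le n}\zeta_i-u_n\Big|\le1,$$
where $u_n$ is a function of the modified sample. Apply (7.1) conditionally on that sample.

In either case, with probability at least $1-2^{-k}$, some $n\ge N_k$ satisfies $n|\varepsilon_{n,h_n}|\ge\theta_kt_n/4\ge k\gamma_nt_n$. The Borel–Cantelli lemma finishes the proof. Q.E.D.

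## VIII. CONCLUDING REMARKS

The results identify the role of the smoothness and moment conditions in [9]. They are not needed for (1.4) and (1.5) to hold at some window. They allow the window to be chosen without knowledge of $g$ and to be wrong by a constant factor, and they give the almost sure $o(n^{-1/2})$ remainder. A factor of two in the window costs at least a constant times $n^{-2/(d+2)}$. This is negligible against $n^{-1/2}$ only for $d=1$, and no condition on $g$ changes that.

The lower bound concerns the estimator $H(g^{nh})$ with the kernel of (1.1), and its proof uses (4.1). It does not restrict other estimators, such as those of [2] and [12]. We have not treated the estimator of Ahmad and Lin studied in [9, Section VII], for which we know no inequality like (4.3).
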